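# Analysis of Slotted ALOHA with General Age-Dependent Access: The Cost of Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slotted ALOHA in which each of $n$ sources transmits with a probability that depends only on its own Age of Information (AoI). The number $n$ is known and large, updates are generated at will, and collisions are the only cause of loss. We first prove that threshold-ALOHA is optimal among all nondecreasing rules when performance is measured from the worst initial state and $n\to\infty$ is taken before the long-time limit. The optimal AoI in this sense is about $1.42n$. We then show that every nondecreasing rule either has AoI at least $1.41n$, or stays congested for an exponentially long time after an outage of $10n$ slots. Finally, we construct a non-monotone rule that reaches round robin, and hence the minimum possible AoI $(n+1)/2$, in $n^{1+o(1)}$ expected slots from every initial state. For large networks on this channel, the gap between threshold-ALOHA and centralized scheduling is therefore a cost of monotonicity. Closing it needs no additional feedback or memory.

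**Index Terms.** Slotted ALOHA, threshold-ALOHA, Age of Information, monotone policies, metastability, self-stabilization.

## I. Introduction

Threshold-ALOHA (TA) [1], [2] asks very little of a source. The source counts the slots since its last acknowledged update, stays silent until the count reaches a threshold, and then transmits with a fixed probability. Yavascan and Uysal [2] showed that its best steady-state AoI is $1.4169n$. For comparison, the SAT policy [3] achieves $en/2$ by listening in every slot, and a central scheduler achieves $(n+1)/2$. They also observed that at the optimal parameters a congested network may take extremely long to recover. Their best parameters without a second, congested operating point give $1.4226n$.

This raises two questions. Is a threshold the right way to use the age, or would a gradually rising transmission probability do better? And is the distance from $(n+1)/2$ unavoidable for sources that know only their own ages and must recover quickly? We answer both for large networks.

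### A. Main Contributions

- Among all nondecreasing rules, TA minimizes the worst-case AoI of the large-network limit (Theorem 1). The minimum is the single-peak optimum of [2].
- Waiting longer helps very little. After an outage of $10n$ slots, every nondecreasing rule has average AoI at least $1.41n$ over every horizon between $Cn$ and $e^{cn}$, for absolute constants $C,c>0$ (Theorem 2).
- An explicit non-monotone rule reaches round robin in $n\exp(O((\ln\ln n)^2))$ expected slots from every state. If all ages start at 1, it needs $O(n\ln n)$ expected slots (Theorem 3).

All three theorems concern the actual interacting system. No independence approximation is assumed.

### B. Related Work

**Comparison to threshold analyses.** The works [1], [2], [4] optimize the two parameters of a threshold rule. In [5], a threshold is shown to be optimal against a given congestion level. Theorems 1 and 2 cover all nondecreasing rules and account for the congestion that the rule itself creates.

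**Comparison to self-organizing schedules.** Reusing a successful slot goes back to Reservation-ALOHA [6], and it is known that an age-dependent rule can eventually reach round robin [7]. What is new in Theorem 3 is the speed, together with uniformity over initial states. The rule of [7] has very long transients when its period is $n$. Dester [8] lets sources keep their slots after collisions and obtains a quadratic start-up time. SATA [9] needs $O(n\ln n)$ slots, but every source must know the initial state and hear every outcome. AFRA [10] is proved to converge for periods larger than $n$, without a time bound. We know of no earlier subquadratic bound at period $n$ for a rule that uses the age alone.

| Policy | Information used | Time to AoI $(n+1)/2$ |
|---|---|---|
| RP-TSA [8] | own acknowledgments | order $n^2$ from start-up |
| SATA [9] | all outcomes and the initial state | $O(n\ln n)$ |
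| Theorem 3 | own age | $n^{1+o(1)}$ from every state |

*Table I. Guarantees for reaching round robin with period $n$.*

Several ingredients are borrowed. Keeping a slot through logarithmically many collisions appears in [8]. Raising the access probability as contenders leave is the "back-on" idea of contention resolution [11]. Global resets are a standard device in self-stabilization. Lemma 1 uses a classical sign-change argument [12], and the delay equation in Appendix A is of the type studied by Cooke and Yorke [13].

Section II gives the model and Section III the results. Section IV concludes, and the longer proofs are in the appendices.

## II. System Model

There are $n$ sources and slots $t=0,1,\ldots$. Source $i$ has age $A_i[t]\in\{1,2,\ldots\}$. A *rule* is a function $p$ from ages to $[0,1]$. It is shared by all sources and may depend on $n$. In slot $t$, the sources transmit independently with probabilities $p(A_i[t])$. A source that transmits alone succeeds, and its next age is 1. All other ages increase by 1. The rule is *monotone* if $p$ is nondecreasing.

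Define the *hazard* $\lambda(a)=-\ln(1-p(a))\in[0,\infty]$ and the *load* $G[t]=\sum_i\lambda(A_i[t])$. A source with finite hazard $\lambda$ succeeds with conditional probability
$$(e^{\lambda}-1)e^{-G[t]}.\tag{1}$$

The average AoI over $T$ slots from the initial state $\mathbf a$ is
$$\Delta_T(\mathbf a)=\frac1{nT}\sum_{t<T}\sum_i\mathbb E_{\mathbf a}A_i[t].$$
For $j\le n\le t$, at most $j$ sources have age at most $j$ in slot $t$. Hence no policy has long-run AoI below $(n+1)/2$. Equality holds in *round robin*, where the ages are always a permutation of $1,\ldots,n$.

Throughout, $n$ is sufficiently large and $u_+=\max\{u,0\}$.

## III. Problem Definition and Analysis

### A. Monotone rules in the large network limit

For a sequence of rules $\mathbf p=(p_n)$, define the worst-case normalized AoI
$$\delta(\mathbf p)=\lim_{M\to\infty}\limsup_{L\to\infty}\limsup_{n\to\infty}\sup_{\mathbf a}\frac1{Ln^2}\sum_{t<Ln}\sum_i\mathbb E_{\mathbf a}\min\Big\{\frac{A_i[t]}n,M\Big\}.$$
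The cap $M$ is needed because the initial ages are unrestricted.

A *profile* is a bounded, nonnegative, nondecreasing function $\alpha$ on $[0,\infty)$ that is not identically zero. It represents the hazard $\alpha(a/n)/n$. Put
$$H(x)=\int_0^x\alpha,\qquad \eta(h)=\inf\{x:H(x)\ge h\}.$$
Then $\eta$ is increasing and concave on $(0,\infty)$.

Let $Y_G$ be exponential with mean $e^G$. At constant load $G$, the normalized time between a source's successes is $\eta(Y_G)$. We call $G$ an *equilibrium* if
$$\mathbb E\,\eta(Y_G)=e^G/G.\tag{2}$$
The left side is smaller than the right for small $G$, and larger for $G>\sup\alpha$. So there is a largest equilibrium $G_0$. Its mean age is
$$D(\alpha)=\frac{\mathbb E\,\eta(Y_{G_0})^2}{2\,\mathbb E\,\eta(Y_{G_0})}.$$

TA with threshold $rn$ and probability $\alpha_0/n$ corresponds to $\eta(h)=r+h/\alpha_0$. Let $c^*$ be the infimum of $D$ over these profiles, with $r\ge0$ and $\alpha_0>0$. Numerically $c^*\approx1.422$. The single-peak parameters $(r,\alpha_0)=(2.17,4.43)$ of [2] give $1.4226$.

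**Lemma 1.** Every profile satisfies $D(\alpha)\ge c^*$.

*Proof.* Write $Y=Y_{G_0}$, and let $\hat\eta(Y)=r+Y/\alpha_0$ be the least-squares affine approximation of $\eta(Y)$. Its slope is positive because $\eta$ is increasing. The function $g=\eta-\hat\eta$ is concave and orthogonal to all affine functions. If $g=0$, the profile is a threshold and we are done.

Otherwise $g$ changes sign twice. It is positive exactly on an interval $(u,v)$ with $0<u<v<\infty$. In particular, $r\ge\eta(0+)\ge0$.

For $G>G_0$, the likelihood ratio $Z$ of $Y_G$ with respect to $Y$ is an exponential function, hence convex. Let $\hat Z$ be the affine function agreeing with $Z$ at $u$ and $v$. Then $(Z-\hat Z)g\le0$, so
$$\mathbb E\,g(Y_G)=\mathbb E\big[(Z-\hat Z)(Y)\,g(Y)\big]\le0.$$
Thus $\mathbb E\hat\eta(Y_G)\ge\mathbb E\eta(Y_G)>e^G/G$ for all $G>G_0$, while all three are equal at $G_0$. So $G_0$ is also the largest equilibrium of the threshold profile. The projection preserves the mean and does not increase the second moment, which proves the claim. ∎

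**Theorem 1.** Every sequence of monotone rules satisfies $\delta(\mathbf p)\ge c^*$. The infimum of $\delta$ over threshold rules equals $c^*$.

*Proof.* See Appendix A. ∎

### B. Monotone rules over long horizons

Theorem 1 leaves open whether a monotone rule could do much better after, say, $n^2$ slots. The next result rules this out.

**Theorem 2.** There are absolute constants $C,c>0$ such that, for all large $n$, every monotone rule satisfies at least one of the following.

(i) $\Delta_T(\mathbf a)\ge1.41n$ for every initial state and every $T\ge Cn$.

(ii) $\Delta_T(\mathbf a)\ge3n$ for every initial state with all ages at least $10n$ and every $T\le e^{cn}$.

For the given rule, set $H(x)=\int_0^{nx}\lambda(\lceil u\rceil)\,du$. This function is convex and nondecreasing. Theorem 2 follows from two lemmas.

**Lemma 2.** If $H(6.25)\ge18.2$ or $H(9)\ge40$, then (ii) holds.

*Proof.* Let $(b',h)$ be a pair among $(6.25,18.2)$ and $(9,40)$ with $H(b')\ge h$. Put $b=b'+0.01$ and $\epsilon=0.001$. In both cases $\gamma=h/b$ satisfies $2<\gamma<5$ and $\gamma e^{-\gamma}<1/b$. For the first pair, $\gamma e^{-\gamma}<0.159<1/6.26$.

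Call slot $t$ *congested* if, for every $w\le bn$, the preceding $w$ slots contain at most $w/b+\epsilon n$ successes. Slots before time 0 count as failures. In a congested slot, the $j$th youngest source has age at least $b(j-\epsilon n)$. So the mean age exceeds $3.1n$, and a fixed positive fraction of the sources have age at least $b'n$.

Cap all hazards at $\min\{\lambda(\lceil b'n\rceil),C_1/n\}$, where $C_1$ is a large constant. We claim that the capped load in a congested slot is at least $\gamma$. If the cap is $C_1/n$, the sources of age at least $b'n$ already supply this. Otherwise, monotonicity and $b(1-\epsilon)>b'$ bound the capped load below by $H(b')/b$.

In terms of the odds $o_i=e^{\lambda_i}-1$, the probability of a success is $\sum_i o_i/\prod_i(1+o_i)$. This decreases in $o_i$ whenever $\sum_{j\ne i}o_j>1$. Removing the cap therefore cannot increase it. Hence a congested slot is a success with probability at most $e^{C_1/n}\gamma e^{-\gamma}<1/b$.

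Slot 0 is congested. Stop the process at the first slot that is not. By Azuma's inequality, any given window violates its bound with probability $e^{-\Omega(n)}$. A union bound shows that, for small $c$, all of the first $e^{cn}$ slots are congested with probability $1-o(1)$. ∎

**Lemma 3.** If $H(6.25)<18.2$ and $H(9)<40$, then (i) holds.

*Proof.* See Appendix B. ∎

The steady-state optimal parameters $(2.21,4.69)$ of [2] have $H(6.25)\approx18.9$. Lemma 2 thus proves the exponentially slow recovery noted there.

### C. A non-monotone rule

Put
$$\ell=\lceil\ln n\rceil,\qquad K=200\ell,\qquad U=Kn,\qquad \Lambda=\ln(\ell/\ln\ell),$$
and let $\|a\|$ be the distance from $a$ to the nearest multiple of $n$. The rule is given in Table II.

| Stage | Ages | Hazard $\lambda(a)$ |
|---|---|---|
| holder | $1\le a\le U$ | $\infty$ if $n$ divides $a$, otherwise $0$ |
| alarm | $U<a\le8U$ | $\infty$ |
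| sleeper | $8U<a\le10U$ | $0$ |
| searcher | $10U<a\le14U$ | $\min\{e^{(a-10U-1)/(100n)}/(100n),\ \ell^{-1/2}\}$ |
| searcher | $14U<a\le15U$ | $\ell^{-1/2}e^{(a-14U)/(100n\sqrt\ell)}$ |
| stale | $a>15U$ | $1/n+2^{-\Vert a\Vert}+\Lambda\,\mathbf 1\{a\bmod n\in\{0,1\}\}$ |

*Table II. The non-monotone rule. The transmission probability is $1-e^{-\lambda(a)}$.*

Holders reuse their slots, and searchers fill the remaining ones. Stale sources may have arbitrary ages and cannot time a search. Instead they drive two holders into the alarm stage. These two jam the channel and send the holders to sleep, which makes room for the stale sources.

**Theorem 3.** Let $\tau$ be the time at which this rule reaches round robin, where it then remains. There is an absolute constant $C$ such that, for all large $n$,
$$\sup_{\mathbf a}\mathbb E_{\mathbf a}\tau\le n\,e^{C(\ln\ln n)^2},\qquad \mathbb E_{(1,\ldots,1)}\tau\le Cn\ln n.$$
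In particular, the long-run AoI is $(n+1)/2$ almost surely from every initial state.

From the state with all ages $10n$, any policy needs at least $n$ slots to reach round robin. So the first bound is optimal up to a factor $n^{o(1)}$.

We need some terminology. A *frame* is a block of $n$ consecutive slots, and the *residue* of slot $t$ is $t\bmod n$. The *home* of source $i$ is $h_i=(t-A_i[t])\bmod n$, which is constant between its successes. A residue is *held* if it is the home of a holder, and *vacant* otherwise. Table II gives three facts.

- **(F1)** At a held residue only a holder can succeed, and a residue changes status only in its own slots. Holders with distinct homes keep distinct homes. The homes of holders are distinct from slot $U$ onward.
- **(F2)** In the slot after a success, no source is in alarm. Indeed, any source in alarm or of age $U$ transmitted, so it must have been the winner.
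- **(F3)** If all sources are holders with distinct homes, round robin follows within $n$ slots and persists.

We distinguish three kinds of state.

- A state is *regular* if the holders have distinct homes and no source is in alarm.
- It is *clean* if there is at most one holder, of age 1, and every other source is stale or has age in $(8U,9U+1]$.
- It is *ready* if it is regular and every source is a sleeper or a holder of age at most $U/2+1$.

By (F1) and (F2), a regular state is reached within $9U$ slots. Starting from a regular state, let $\sigma\ge1$ be the first slot in which two sources are in alarm or some source has age $8U+1$.

**Lemma 4 (Reset).** Start from a regular state with $N$ holders. Within $8U$ slots after $\sigma$, the state is clean and has at least $N-1$ sleepers.

*Proof.* At most one source enters alarm per slot, so some source is in alarm in slot $\sigma-1$. Let $t_0$ be the first slot of the maximal run of alarm slots containing $\sigma-1$. Nobody has passed from alarm to sleep by $t_0$. So at least $N$ sources have age at most $U+1$ at $t_0$, and all the others have age above $8U$.

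By (F2), only the last slot of the run can be a success. The first $7U$ slots of the run contain none: either the first alarm source completes its stage, or a second joins it and they collide until it does. The run lasts at most $8U$ slots. At its end, the second group of sources is stale. The first group has ages in $(8U,9U+1]$, apart from at most one winner. ∎

**Lemma 5 (Search).** From a ready state, all sources are holders within $7U$ slots with probability $1-O(\ell^2e^{-\sqrt\ell/4})$.

**Lemma 6 (Entry).** Start from a clean state with $z$ sleepers. With probability $1-o(1)$, the state after $U/2$ slots is ready if $z\ge n/4$, and is regular with more than $n/2$ holders otherwise.

**Lemma 7 (Detection).** From a regular state, with probability $1-o(1)$, either $\sigma$ occurs or all sources are holders within $n\,e^{O(\Lambda^2)}$ slots.

These estimates are uniform over the starting states. They are proved in Appendices C, D and E.

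*Proof of Theorem 3.* Start anywhere and wait for a regular state. If all sources become holders at any later point, (F3) finishes the argument.

Lemmas 7 and 4 lead to a clean state. By Lemma 6, the chain next reaches either a ready state or a regular state with more than $n/2$ holders. In the second case, Lemmas 7 and 4 lead to a clean state with at least $n/4$ sleepers, and Lemma 6 then leads to a ready state. Lemma 5 completes the sequence.

Thus $\Pr(\tau>T_0)\le1/2$ from every state, where $T_0=n\,e^{O(\Lambda^2)}$. The Markov property gives
$$\Pr(\tau>jT_0)\le2^{-j},\qquad j=1,2,\ldots,\tag{3}$$
which proves the first bound.

If all ages start at 1, every transmission in the first $8U$ slots collides, and the resulting state is ready. By Lemma 5 and (3),
$$\mathbb E\tau\le15U+n+O(\ell^2e^{-\sqrt\ell/4})\,T_0=O(n\ln n).\qquad∎$$

**Corollary 1.** Fix $\epsilon>0$. Start with all ages equal to $10n$, and let $n^{1+\epsilon}\le T\le e^{cn}$. For large $n$, every monotone rule has $\Delta_T\ge1.41n$, while the rule of Table II has $\Delta_T=(1/2+o(1))n$.

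*Proof.* The first claim is Theorem 2. The slots before $\tau$ contribute at most $\mathbb E[\tau(10n+\tau)]/T$ to $\Delta_T$, which is $o(n)$ by (3). ∎

## IV. Conclusion and Future Directions

If older sources must be at least as aggressive as younger ones, a threshold is optimal in the worst-case large-network limit. After an outage, no monotone rule improves on that value by more than about one percent before exponential time. Without monotonicity, the age alone suffices to reach the centralized optimum in almost linear time.

Several questions remain open. We have not shown that $1.4169n$ is the best *stationary* AoI among monotone rules when exponentially slow recovery is allowed. We also do not know whether $1.41$ in Theorem 2 can be replaced by $c^*-o(1)$. The rule of Table II is an asymptotic construction with large constants, and we make no claim about it at moderate $n$ or on lossy channels.

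## Appendix A: Proof of Theorem 1

**Lower bound.** Suppose first that $n\sup_a p_n(a)\to\infty$ along a subsequence. Start all sources at an age $a\ge Mn$ with $np_n(a)\to\infty$. While half of them have not succeeded, each slot is a success with probability $o(1)$. So only $o(n)$ sources succeed in $Ln$ slots, and $\delta=\infty$.

Otherwise $n\lambda_n$ is uniformly bounded for large $n$. By Helly's theorem, along a subsequence $n\lambda_n(\lceil nx\rceil)$ converges almost everywhere to a bounded nondecreasing $\alpha$. If $\alpha$ vanishes, starting with all ages 1 again gives $o(n)$ successes and $\delta=\infty$. So assume that $\alpha$ is a profile. Let $G_0$ be its largest equilibrium and put $q=e^{-G_0}$.

Let $P$ be the single-source chain that moves from $a$ to 1 with probability $q\lambda_n(a)$, and to $a+1$ otherwise. Its stationary law is $\pi_n(a)\propto\prod_{b<a}(1-q\lambda_n(b))$. By dominated convergence, the rescaled law converges to the density proportional to $e^{-qH(x)}$, whose mean is $D(\alpha)$. Also $\pi_n(n\lambda_n)\to G_0$ by (2). Draw the initial ages independently from $\pi_n$.

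Fix $t\le Ln$ and a function $f$ bounded uniformly in $n$. For $u\le t$, put
$$f_u=P^{t-u}f,\qquad S_u=\frac1n\sum_i f_u(A_i[u]).$$
Then
$$S_{u+1}-S_u=\frac1n\sum_i\big(\mathbf 1\{i\text{ succeeds}\}-q\lambda_n(A_i[u])\big)\big(f_{u+1}(1)-f_{u+1}(A_i[u]+1)\big).$$
This increment is $O(1/n)$. By (1), its conditional mean is $O\big((|G[u]-G_0|+1/n)/n\big)$. The martingale part and $S_0-\pi_nf$ are both $O(n^{-1/2})$ in $L^2$. Hence, uniformly in $t\le Ln$,
$$\mathbb E|S_t-\pi_nf|\le o(1)+\frac{O(1)}n\sum_{u<t}\mathbb E|G[u]-G_0|.\tag{4}$$

For $f=n\lambda_n$ we have $S_t=G[t]$, so Gronwall's inequality gives $\max_{t\le Ln}\mathbb E|G[t]-G_0|\to0$. Now apply (4) with $f(a)=\min\{a/n,M\}$ and let $M\to\infty$. This gives $\delta\ge D(\alpha)$, and Lemma 1 gives $\delta\ge c^*$.

**Upper bound.** Use TA with threshold $\max\{1,\lceil rn\rceil\}$ and probability $\alpha_0/n$, from arbitrary initial states. Measure time in units of $n$ slots, and let $k(u)$ be the fraction of sources at or above the threshold. A slot is a success with probability $s(k)+O(1/n)$, where $s(k)=\alpha_0ke^{-\alpha_0k}$.

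After time $r$, the inactive sources correspond one-to-one to the successes in the last $r$ time units. The success count differs from its compensator by $O(\sqrt n)$ in $L^2$, and $k$ changes by at most $1/n$ per slot. So the paths of $k$ on $[r,L]$ are tight, and every limit satisfies
$$k(u)=1-\int_{u-r}^u s(k(v))\,dv,\qquad u\ge2r.\tag{5}$$
The same martingale estimate applies to the survivors among the sources that succeeded in any fixed time interval. It gives the limiting age density
$$s(k(u-x))\exp\Big(-\int_{u-(x-r)_+}^u\alpha_0e^{-\alpha_0k(v)}\,dv\Big),\qquad x\le M,\quad u\ge M+2r.\tag{6}$$

By (5), the bounded function
$$\frac12\int_{u-r}^u s(k(v))^2\,dv+\int_0^{k(u)}s(w)\,dw$$
has derivative $-k'(u)^2/2$. So $\int_{2r}^Lk'^2$ is bounded independently of $L$ and of the initial state.

Fix $\epsilon>0$. Outside a set of times whose measure is bounded independently of $L$, the function $k$ varies by at most $\epsilon$ on $[u-M-r,u]$. At the remaining times, (5) forces $k$ to be close to a root of $k=1-rs(k)$, with an error that vanishes as $\epsilon\to0$. With $G=\alpha_0k$, these roots are exactly the equilibria (2). So (6) is close to an equilibrium density on $[0,M]$.

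The mean age at equilibrium $G$ is $(r+w)/2+w^2/(2(r+w))$, where $w=e^G/\alpha_0$. It increases with $G$. Hence $\delta\le D$ for this threshold profile, and taking the infimum completes the proof. ∎

## Appendix B: Proof of Lemma 3

We construct a bounded potential whose drift controls the mean age. Put $\nu=1.307$.

**Step 1: An elementary inequality.** For $G>0$ and real $u$,
$$(e\nu+u)e^{-G}\le\frac\nu G+\frac{u_+}e+\frac{u_+^2}{2e^2\nu}.\tag{7}$$
For $G\ge1$ this follows from $e^{1-G}\le1/G$. For $G<1$, put $w=e^{1-G}$ and use
$$\frac{u_+}{e}(w-1)\le\frac{u_+^2}{2e^2\nu}+\frac{\nu(w-1)^2}2.$$
It remains to check that $G(1+e^{2-2G})\le2$. The left side equals 2 at $G=1$, and it is nondecreasing because $2G-1\le e^{2G-2}$.

**Step 2: An auxiliary function.** Let $\omega(z)=\frac12\min\{z,15.6\}^2$ and $h_0=0.9e-0.015=2.431\ldots$. Define
$$g(\xi)=0.9\xi-0.018\xi^2-0.015(e^{\xi/e}-1).$$
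This function is concave, with $g(0)=0$, $g(3)>0$ and $g(18)<0$. Let $\xi_1\in(3,18)$ be its second zero. Writing $\xi=z+h_0$, set
$$v(z)=\begin{cases}h_0^2/2,&\xi\le0,\\ \omega(z)+e\,g(\xi),&0\le\xi\le\xi_1,\\ \omega(z),&\xi\ge\xi_1,\end{cases}\qquad y=\frac{(v-\omega)_+}{e}.$$
Both $v$ and $y$ are Lipschitz. On the middle piece we have $z<15.6$ and $y=g\le0.9\xi$, and
$$v'-y=(0.1-0.036e)\xi+0.018\xi^2\ge0.02y^2.$$
On the other pieces, $y=0$ and $v'\ge0$. Thus, almost everywhere,
$$v'\ge y+0.02y^2.\tag{8}$$
In particular, $v$ is nondecreasing and $v\le15.6^2/2$. Also $v'\ge g(\xi)\ge0.8\xi$ for $0\le\xi\le h_0$, so
$$v(-h)\ge2.95+0.4(h_0-h)_+^2,\qquad h\ge0.\tag{9}$$

**Step 3: The potential.** Put
$$h=H(e),\qquad z(x)=H(x)-h,\qquad \beta=\min\Big\{0.225,\frac{6.25-e}{18.2-h}\Big\}.$$
Convexity of $H$ gives $\beta|z(x)|\le|x-e|$ for $x\le6.25$. Since also $15.6\beta<6.25-e$,
$$\beta^2\omega(z(x))\le(x-e)^2/2,\qquad 0\le x\le8.\tag{10}$$
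Define
$$W(x)=e\nu+\beta^2v(z(x))-(x-e)^2/2\quad\text{for }x\le8,$$
and $W(x)=W(8)$ for $x>8$. Then $|W|$ is bounded by an absolute constant, and $W(8)<9.8-13.9<0$.

With $\xi=(h_0-h)_+$, we have $\beta\ge3.53/(15.77+\xi)$. By (9) and the Cauchy–Schwarz inequality,
$$\beta^2v(-h)\ge\frac{3.53^2}{15.77^2/2.95+1/0.4}>0.143.$$
Hence $W(0)>e\nu+0.143-e^2/2>0$.

By (10), $W\le e\nu+e\beta^2y$ on $[0,8]$. Since $\beta^2/(2\nu)<0.02$, inequality (7) gives
$$W(x)e^{-G}\le\nu/G+\beta^2(y+0.02y^2),\qquad y=y(z(x)).\tag{11}$$

**Step 4: The drift.** Give a source of age $a$ the potential $W(x)$, where $x=(a-1)/n$. If $a\le8n$, monotonicity and $H(9)<40$ give $\lambda=\lambda(a)\le40/n$. By (1), (8) and $W(0)\ge0$, the expected change of its potential in a slot of load $G$ is at least
$$\lambda\beta^2(y+0.02y^2)+\frac{e-x}n-\lambda e^{-G}W(x)-O(n^{-2}).$$
By (11), this is at least $(e-x)/n-\nu\lambda/G-O(n^{-2})$. Here $\lambda/G$ is read as 0 if $G$ is 0 or $\infty$. If $a>8n$, the potential cannot decrease, so its change is at least $(e-x)/n$.

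The ratios $\lambda/G$ sum to at most 1. So the total potential has drift at least
$$e-\nu-\frac1{n^2}\sum_iA_i[t]-O(1/n).$$
The total potential is always $O(n)$. Summing over $T$ slots gives
$$\Delta_T/n\ge e-\nu-O(n/T+1/n).$$
Since $e-\nu>1.411$, the lemma follows. ∎

## Appendix C: Proof of Lemma 5

Let $X[t]$ be the total hazard of the searchers, and put $\theta=\sqrt\ell$. Stop at the first slot in which $X>1$ or a source is in alarm. A searcher's hazard exceeds 1 by age $15U$. So if there is no stop by slot $7U$, all sources have become holders.

Before the stop, each attempt of a holder succeeds with probability at least $1/e$. An alarm needs at least $K/2$ consecutive failures. The probability of stopping for this reason is therefore at most $7U(1-1/e)^{K/2}=O(n^{-40})$.

Write $X[t+1]-X[t]=g_t-d_t$. Here $d_t$ is the hazard of the searcher that succeeds in slot $t$, or 0 if there is none, and $g_t\ge0$ accounts for growth and for sleepers waking up. Before the stop, the $g_t$ sum to at most $0.03$ over any frame. Growth contributes at most $0.02$ and waking at most $0.01$.

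Partition time into frames. Consider a frame that starts with $V$ non-holders. By (F1), exactly $V$ of its slots have vacant residues. Take such a slot before the stop, with $1/2\le X\le1$. A searcher of hazard $\lambda_i$ succeeds in it with probability at least $\lambda_i/e$, and $\sum_i\lambda_i^2\ge1/(4V)$. There are two cases.

1. *No non-holder can pass age $14U$ during the frame.* Then $\theta\lambda_i\le1$, so $1-e^{-\theta\lambda_i}\ge\theta\lambda_i/2$. The conditional mean of $e^{-\theta d_t}$ is at most $1-\theta/(8eV)$. Over the frame, $\theta\sum g_t\le0.03\theta$.

2. *Some non-holder can.* The ages of non-holders differ by less than $2U$, so all exceed $11U$ and have already reached hazard $1/\theta$. Over the frame, $\theta\sum g_t\le0.02$. Since $1-e^{-\theta\lambda_i}\ge\lambda_i/2$, the conditional mean of $e^{-\theta d_t}$ is at most $1-1/(8eV)$.

Note that $1/(8e)>0.04$. Successive conditioning now shows that, for any fixed run of consecutive frames,
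$$\mathbb E\Big[e^{\theta\sum(g_t-d_t)};\ \text{no stop and }X\ge1/2\text{ in all slots of the run}\Big]\le1.$$

Initially $X=0$. If $X$ exceeds 1, consider its last passage from below $1/2$. The incomplete frames at the two ends contribute at most $0.06$. So $X$ rises by more than $1/4$ over a run of complete frames of the above kind. There are $O(K^2)$ such runs, and Markov's inequality bounds the probability for each by $e^{-\theta/4}$. ∎

## Appendix D: Proof of Lemma 6

Suppose there are $m$ stale sources. Their load at residue $y$ is
$$\phi(y)=m/n+\psi(y)+\Lambda\kappa(y),$$
where
$$\psi(y)=\sum_{i\text{ stale}}2^{-\|y-h_i\|},\qquad \kappa(y)=\#\{i\text{ stale}:y\in\{h_i,h_i+1\}\}.$$
We have $\sum_y\psi(y)\le3m$ and $\sum_y\kappa(y)=2m$. These quantities do not increase while no new source becomes stale.

During the first $U/2$ slots, nobody wakes up or enters alarm. So there are always $m+z$ vacant residues.

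Suppose $m>n/40$ at the start of a frame. At most $2m/3$ residues have $\kappa\ge3$, and at most $m/12$ have $\psi>36$. So at least $n/160$ vacant residues have neither property. While $m>n/40$, (1) shows that a slot at such a residue is a success with probability at least
$$e^{-37}\min\{1/40,\ (e^\Lambda-1)e^{-2\Lambda}\}=\Omega(\ln\ell/\ell).$$
Over $K/4$ frames these probabilities sum to $\Omega(n\ln\ell)$, but at most $n$ stale sources can succeed. Comparison with a binomial variable shows that $m\le n/40$ after $K/4$ frames with probability $1-o(1)$. If $z<n/4$, there are then more than $n/2$ holders, as claimed.

Now let $z\ge n/4$ and $m\le n/40$. At most $n/20$ residues have $\kappa>0$, and at most $3n/40$ have $\psi>1$. So each frame has at least $n/8$ vacant slots with $\phi\le1+1/40$. Each remaining stale source succeeds in each such slot with probability at least $1/(3n)$. It survives the next $K/4$ frames with probability at most $e^{-K/96}\le n^{-2}$. A union bound shows that the final state is ready with probability $1-o(1)$. ∎

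## Appendix E: Proof of Lemma 7

We keep the notation $\phi,\psi$ of Appendix D. If $\sigma$ has not occurred after $7U$ slots, there are no sleepers or searchers. From then until $\sigma$, no source becomes stale.

**Claim.** From any such state and for any stale source $j$, with probability at least $q=e^{-O(\Lambda^2)}$, either $\sigma$ occurs or $j$ succeeds within $2K+1$ frames.

The claim implies the lemma. After $\lceil2\ell/q\rceil$ such periods, with probability at least $1-1/n$, either $\sigma$ has occurred or no stale source remains. In the second case all sources are holders, except possibly one in alarm. That source succeeds at the vacant residue within a frame, unless $\sigma$ occurs first.

**Step 1: Choosing two residues.** Put
$$R=\lceil\log_2(200K)\rceil,\qquad M=8\Lambda+16R+24=O(\Lambda).$$
If $\psi(h_j)\le M$, take $x=h_j$. Otherwise choose $x$ with $M/2<\psi(x)\le M$. This is possible because $\min\psi\le3$ and the values of $\psi$ at adjacent residues differ by a factor of at most 2. Since $\kappa\le2\psi$, the loads $\phi(x)$ and $\phi(x+1)$ stay at most
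$$\Phi=1+2M(1+2\Lambda)=O(\Lambda^2).$$

**Step 2: Forcing two alarms.** Stop when $\sigma$ occurs, when $j$ succeeds, or when $\min\{\phi(x),\phi(x+1)\}<\Lambda$. Let $E$ be the event of stopping for one of the first two reasons within $2K+1$ frames.

Call a slot of residue $x$ *blocked* if $x$ is held and some source is in alarm. If the first $K$ slots of residue $x$ are all blocked, the holder of $x$ enters alarm directly after a blocked slot, and $\sigma$ occurs. Otherwise let $t^*$ be the first one that is not blocked.

Define a law $\mathbb Q$ by conditioning the following slots, one at a time given the past, until the stop:

- Slots $t^*$ and $t^*+1$ are conditioned to be successes.
- The next $K$ slots of each of the residues $x$ and $x+1$ are conditioned to contain a stale transmission.

All other slots keep their true transition probabilities.

Slot $t^*$ has at most one transmitter that is not stale. By (F2), so does slot $t^*+1$. Each is therefore a success with probability at least $\min\{1,\phi\}e^{-\phi}\ge e^{-\Phi}$. Each later condition has probability at least $1-e^{-\Lambda}$. Hence
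$$\Pr(E)\ge e^{-2\Phi}(1-e^{-\Lambda})^{2K}\,\mathbb Q(E)=e^{-O(\Lambda^2)}\,\mathbb Q(E).\tag{12}$$

Under $\mathbb Q$, unless there is an earlier stop, the two winners fail $K$ times each and are both in alarm in slot $t^*+U+2$. So the stop comes within $2K+1$ frames. If $x=h_j$, source $j$ alone keeps both loads above $\Lambda$ until it succeeds, and $\mathbb Q(E)=1$.

**Step 3: The load persists.** It remains to treat the case $M/2<\psi(x)\le M$. A success of a stale source $i$ reduces $\psi(x)$ by its *weight* $2^{-\|x-h_i\|}$. Call such a success at residue $y$ *near* if $y\in\{x,x+1\}$ or $\|y-h_i\|\le R$, and *far* otherwise.

After a success, a residue is held for at least $K$ frames. So each residue has at most two stale successes before the stop. A near success at $y$ removes weight at most $\min\{1,2^{R-\|y-x\|}\}$. Near successes therefore remove at most $4R+6$ in total.

Let $s$ be the $\mathbb Q$-probability that the process stops through a success of $j$. Consider a slot in which $i$ could have a far success, and put $d=\|y-h_i\|>R$. This slot is not conditioned. By (1), $i$ succeeds in it with probability at most $2(1/n+2^{-d})e^{-\phi(y)}$, while $j$ succeeds with probability at least $e^{-\phi(y)}/n$. Summing over the slots before the stop, the probability that $i$ has a far success is at most
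$$2s+4(2K+1)2^{-R}\le2s+1/16.$$
So far successes remove expected weight at most $M(2s+1/16)$.

If they remove at most $M/4$, then $\psi(x)$ stays above $M/4-4R-6=2\Lambda$, and both loads stay above $\Lambda$. Markov's inequality now gives
$$1-\mathbb Q(E)\le8s+1/4\le8\,\mathbb Q(E)+1/4.$$
Thus $\mathbb Q(E)\ge1/12$, and (12) proves the claim. ∎
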